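# Global Geometry of Fisher Information in Deep Neural Networks: Connected Minima at the Parameter-Counting Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix (FIM) defines the geometry of the parameter space of a deep neural network. Karakida, Akaho and Amari showed that, in wide random networks, this geometry is locally flat in most directions. They hypothesized that the flat directions join up into global manifolds of minima. We prove this for random networks with smooth activations, Gaussian inputs and any fixed depth, whenever the number of samples $T$ is at most a small constant times the number of parameters $P$. A single path component of zero loss contains all but an exponentially small fraction of the minima that fit a random teacher. We also determine the Fisher–Rao distance between typical networks: it is exactly the root-mean-square difference of their outputs. The required width is of order $\sqrt T$, whereas the known theorems on exact connectivity for general labels require a width of order $T$. The order is optimal, because the minima of tanh networks are almost surely isolated when $T\ge P$.

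## 1 Introduction

A network with more parameters than samples can change its weights without changing its training outputs. Infinitesimally, these changes form the kernel of the FIM. Karakida, Akaho and Amari [1] studied the FIM of random networks of width $M$ and found a mean eigenvalue of order $1/M$ and a maximum eigenvalue of order $M$. They closed with the hypothesis that this local flatness reflects a global structure, in which distant parameters are linked along flat directions.

Eigenvalue statistics cannot decide this question. A flat direction may bend, or end where the FIM loses rank, and a high-dimensional set of minima may consist of many separate pieces. A flat path must satisfy all the nonlinear interpolation constraints exactly, over a distance comparable to the norm of the weights.

There are two natural scales for the problem. When $T\lesssim M$, the linear output layer can enforce the constraints alone. The kernel of the FIM, however, persists until $T$ is of order $P\asymp M^2$. We show that global flatness persists up to this second scale.

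### 1.1 Main results

We use the random networks and Gaussian inputs of [1], and assume $T\le cP$ for a constant $c>0$. No gradient independence assumption is made.

First, we construct a continuous map that corrects a typical network so that it fits prescribed labels exactly (Theorem 1). The correction changes the output bias and makes a small change, in spectral norm, to one weight matrix.

This map determines the global geometry. The Fisher–Rao distance between typical networks equals the Euclidean distance between their outputs, normalized by $\sqrt T$ (Theorem 2), and it has a closed form in the macroscopic variables of mean field theory (Corollary 3). Moreover, *nearly all minima that fit a random teacher are connected to the teacher by paths of zero loss* (Theorem 4).

We then examine the range of these conclusions. They fail when $T\ge P$ (Theorem 5). An approximate version holds for all weights and all distinct inputs, and therefore for trained networks (Theorem 6).

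### 1.2 Related works

Low-loss paths between trained networks were observed in [2, 3]. The global minima generically form a manifold of the expected dimension [4], but this does not imply connectivity. Absence of spurious valleys and connectivity of sublevel sets are known when a layer has at least about $T$ units [5, 6]. Those theorems cover all minima, while ours covers typical minima with quadratically more samples. Symmetric copies of a minimum are connected when the network has a spare unit [7]. Our teacher has no spare units.

For narrower networks, dropout stability gives paths with a small loss barrier [8, 9]. The closest result is that of Nguyen, Bréchet and Mondelli [10]. They use two layers of width of order $\sqrt T$ and bound the loss along a path under conditions on the features that remain after units are removed. Theorem 6 follows their idea of using vacated units for memorization. Theorems 1–4 use a different mechanism and have no barrier.

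At a single random parameter, the tangent kernel is known to be well conditioned from below for $T\le P/\mathrm{polylog}(P)$ [11, 12]. Its limiting spectrum for $T\asymp P$ was computed for two-layer networks in [13]. We need an estimate that also survives data-dependent changes of the weights. Identifiability and full rank of tanh networks are studied in [14, 15].

Several of our tools are borrowed. We remove the means of the features as in [12]. Lemma 8 is a matrix version of the quotient property of compressed sensing [16]. Its proof uses the interpolation norm of [17], a Riesz-product argument for a lower bound of noncommutative Khintchine type [18], and a splitting by sparsity as in [19]. The correction map is built by an iteration of Bartle–Graves type [20]. The paired units in Theorem 6 appear in [21].

## 2 Preliminaries

### 2.1 Fisher information matrix (FIM)

Let $f_\theta(x)\in\mathbb R^C$ be the network output, with $\theta\in\mathbb R^P$. For inputs $x_1,\dots,x_T$, write $\mathbf f(\theta)=(f_\theta(x_t))_{t\le T}$. The empirical FIM is

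$$F(\theta)=\frac1T\sum_{t=1}^T\sum_{k=1}^C\nabla_\theta f_{\theta,k}(x_t)\nabla_\theta f_{\theta,k}(x_t)^\top .$$

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For $y\in(\mathbb R^C)^T$, $|y|_p$ is the $\ell^p$ norm of the sequence $(|y_t|)_t$.

**Information geometric view.** A piecewise $C^1$ path has Fisher length $\int(\dot\theta^\top F\dot\theta)^{1/2}ds$. The Fisher–Rao distance $d_{FR}(\theta,\theta')$ is the infimum of this length over paths from $\theta$ to $\theta'$. It is a pseudometric, since $F$ may be singular. The Fisher length is $T^{-1/2}$ times the Euclidean length of the curve $\mathbf f(\theta(s))$, so

$$d_{FR}(\theta,\theta')\ \ge\ d_{out}(\theta,\theta'):=T^{-1/2}\,|\mathbf f(\theta)-\mathbf f(\theta')|_2. \tag{1}$$

**Loss landscape view.** For labels $y$, the loss is $E(\theta)=|y-\mathbf f(\theta)|_2^2/(2T)$, and its zero set is $\mathcal Z(y)=\{\theta:\mathbf f(\theta)=y\}$. A piecewise $C^1$ path starting in $\mathcal Z(y)$ stays there if and only if $F\dot\theta=0$ along it. We call such a path *flat*.

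### 2.2 Network architecture

Fix $L\ge2$. The network is

$$h^0=x,\qquad u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l),\qquad f_\theta(x)=u^L .$$

The widths are $M_l=\alpha_lM$ for $0\le l\le L-1$ and $M_L=C$, with fixed $\alpha_l$ and $C$. Thus $P\asymp M^2$.

Except in Theorem 6, we assume that **$\phi'$ is bounded, Lipschitz and not constant**. Examples are tanh, erf, softplus, GELU and SiLU.

### 2.3 Random connectivity

A *random network* has independent parameters

$$W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1}),\qquad b^l_i\sim\mathcal N(0,\sigma_b^2),\qquad \sigma_w,\sigma_b>0 .$$

The inputs are independent standard Gaussian vectors, independent of the networks. The letters $K$ and $\kappa$ denote large and small positive constants that depend only on $\phi,L,C,\alpha_l,\sigma_w,\sigma_b$. They may change from line to line. In the statements about $T\le cP$, the width $M$ is sufficiently large.

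### 2.4 Mean-field approach

We use the forward macroscopic variables of [1]. They start from $q^1=\sigma_w^2+\sigma_b^2$ and $q^1_{st}=\sigma_b^2$, and obey

$$q^{l+1}=\sigma_w^2\,\mathrm E[\phi(u)^2]+\sigma_b^2,\qquad q^{l+1}_{st}=\sigma_w^2\,\mathrm E[\phi(u)\phi(u')]+\sigma_b^2,$$

where $(u,u')$ is centered Gaussian with variances $q^l$ and covariance $q^l_{st}$.

## 3 Fundamental global structure

### 3.1 Projection onto the minima

We measure labels by the seminorm

$$[y]:=\min_{\beta\in\mathbb R^C}\max\left\{\frac{|y-\beta|_\infty}{\sqrt M},\ \frac{|y-\beta|_2}{M}\right\}, \tag{2}$$

where $\beta$ is subtracted from every $y_t$. Bounded labels have $[y]=O(\sqrt{T/P}+M^{-1/2})$.

**Theorem 1.** *For every sufficiently small $\varepsilon>0$ there is $c>0$ such that the following holds when $T\le cP$. Let $\mathcal Y=\{y:[y]\le\varepsilon\}$. There are a path-connected set $\mathcal S\subset\mathbb R^P$ and a continuous map $\Pi:\mathcal S\times\mathcal Y\to\mathbb R^P$, both depending on the inputs, with these properties.*

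1. *With probability at least $1-e^{-cM}$, the whole segment between two independent random networks lies in $\mathcal S$.*
2. *$\mathbf f(\Pi(\theta,y))=y$. Every $\theta\in\mathcal S$ satisfies $\mathbf f(\theta)\in\mathcal Y$ and $\Pi(\theta,\mathbf f(\theta))=\theta$.*
3. *$\Pi(\theta,y)$ differs from $\theta$ only in $W^{L-1}$ and $b^L$, and $\|\Delta W^{L-1}\|\le K[y-\mathbf f(\theta)]\le2K\varepsilon$.*
4. *At $\Pi(\theta,y)$, the FIM has rank $CT$ and trace at most $KM$.*

The proof is given in Supplementary Materials A.1–A.4. Its main step is to invert the linearized network with a bound on the *spectral* norm of the correction. In that norm, the linearization remains accurate on a ball whose radius does not shrink with $M$.

The labels may depend on the inputs and on the networks in any way. By item 4, the corrected networks retain the upper bounds found in [1]: the mean eigenvalue is $O(1/M)$ and the maximum eigenvalue is $O(M)$.

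### 3.2 Fisher–Rao distance

**Theorem 2.** *In the setting of Theorem 1, all $\theta,\theta'\in\mathcal S$ satisfy*

$$d_{FR}(\theta,\theta')^2=\frac1T\sum_{t=1}^T|f_\theta(x_t)-f_{\theta'}(x_t)|^2, \tag{3}$$

*and the distance is attained. In particular, (3) holds for two independent random networks with probability at least $1-e^{-cM}$.*

The proof is in Supplementary Material A.5. Equation (3) is exact at finite width. The outputs move along a straight line on the shortest path, so the squared loss is convex along it for every choice of labels. For independent random networks, the hidden weights on this path stay within spectral distance $O(\varepsilon)$ of their linear interpolation.

**Corollary 3.** *Let $M,T\to\infty$ with $T\le cP$. For independent random networks,*

$$d_{FR}(\theta,\theta')^2\ \longrightarrow\ 2C\,(q^L-q^L_{st})+2q^L_{st}\,\chi^2_C\quad\text{in distribution}.$$

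The chi-squared term comes from the difference between the mean outputs of the two networks.

### 3.3 Connectivity of minima

Suppose that a random teacher $\theta^*$ generates the labels $y=\mathbf f(\theta^*)$, as in [1]. Let $\mu_y$ be the conditional law of $\theta^*$ given the inputs and labels. It is the Gaussian ensemble conditioned on zero loss, and it gives a meaning to a fraction of the global minima.

**Theorem 4.** *In the setting of Theorem 1, the following hold.*

1. *For every $y\in\mathcal Y$, any two points of $\Pi(\mathcal S,y)$ are joined by a flat path. Near these points, $\mathcal Z(y)$ is a $C^1$ manifold of dimension $P-CT$ with tangent space $\ker F$.*
2. *Let $y=\mathbf f(\theta^*)$. With probability at least $1-2e^{-cM/2}$, the path component of $\mathcal Z(y)$ containing $\theta^*$ has $\mu_y$-measure at least $1-e^{-cM/2}$. It also contains every network obtained from $\theta^*$ by permuting hidden units.*

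The proof is in Supplementary Material A.6. This establishes the hypothesis of [1] using only directions whose Fisher eigenvalue is exactly zero. Item 1 applies to arbitrary labels in $\mathcal Y$: nearly every initialization has a minimum close to it, in the sense of Theorem 1, and all of these minima lie in one component.

## 4 Connections to learning

### 4.1 Number of samples

The condition $T\le cP$ cannot be improved in order.

**Theorem 5.** *Let $\phi=\tanh$, let $T\ge P$, and let $y=\mathbf f(\theta^*)$. Almost surely, $\theta^*$ is isolated in $\mathcal Z(y)$, and every path component of $\mathcal Z(y)$ has $\mu_y$-measure at most $1/\prod_{l=1}^{L-1}M_l!$. Every nontrivially permuted copy of $\theta^*$ is at positive Fisher–Rao distance from $\theta^*$, although its outputs are the same.*

This is a short consequence of Fefferman's identifiability theorem [14] (Supplementary Material A.7; see also [15]). Together, Theorems 4 and 5 show that the minima pass from one dominant component to isolated points within a constant factor of $T=P$.

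### 4.2 Trained networks

A network produced by training need not belong to $\mathcal S$. The next result applies to every network. Put

$$\nu(\theta)^2=\frac1T\sum_{t,k,i}(W^L_{ki})^2\,h_i^{L-1}(x_t)^2,\qquad n_0=4C\left\lceil\frac{T}{\lfloor M_{L-2}/2\rfloor-1}\right\rceil .$$

For tanh networks, $\nu(\theta)\le\|W^L\|_F$.

**Theorem 6.** *Let $L\ge3$, and let $\phi$ be real analytic and not a polynomial. Suppose that the inputs are distinct, the hidden widths are at least 4, and $n_0\le M_{L-1}/2$. Then all $\theta,\theta'\in\mathbb R^P$ satisfy*

$$0\le d_{FR}(\theta,\theta')-d_{out}(\theta,\theta')\le4\sqrt{n_0/M_{L-1}}\ \big(\nu(\theta)+\nu(\theta')\big).$$

The proof is in Supplementary Material A.8. A path of Fisher length $\ell$ between two points of $\mathcal Z(y)$ has loss at most $\ell^2/8$ throughout. Hence any two zero-loss networks with bounded $\nu$ are separated by a loss barrier of at most $O((T+M)/P)$. In contrast to Theorem 1, these paths may pass through large output weights.

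## 5 Conclusion and discussion

The local flatness described by the FIM extends to a global structure for sample sizes up to a constant fraction of the number of parameters. In this range, the Fisher–Rao distance between typical networks is Euclidean in the outputs, and typical minima lie in one flat component.

Three questions remain open. We have not located the critical ratio $T/P$, and it need not equal $1/C$. Our proof requires a Lipschitz derivative and does not cover ReLU. Finally, we have not shown that gradient descent reaches the dominant component. For the minima it finds, we have only the approximate statement of Theorem 6.

# Supplementary Materials

## A Proofs

We use three standard facts [22].

- A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2\Lambda^2}$.
- A subset of the unit ball of an $m$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^m$.
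- If $\xi_t$ are independent and centered with subexponential norms at most 1, then $|\sum_tc_t\xi_t|\le K(|c|_2\sqrt s+|c|_\infty s)$ with probability at least $1-2e^{-s}$ (Bernstein's inequality).

### A.1 Preparation

**Inputs.** Let $\mathcal B$ be the ball of radius $2\sqrt{M_0}$. All inputs lie in $\mathcal B$ except with probability $Te^{-\kappa M}$. In A.1–A.3 we replace each input by its nearest point in $\mathcal B$, and $\mathrm E_x$ refers to this modified law. The replacement is 1-Lipschitz, so Gaussian concentration still applies.

**Corrections.** Put $n=M_{L-1}$, $d=M_{L-2}$, $z=h^{L-2}$ and $u=u^{L-1}$. Let $a_i\in\mathbb R^C$ be $\sqrt M$ times the $i$-th column of $W^L$. Set $\Gamma=\mathrm{diag}(1/(1+|a_i|))$, and let $A$ be the $n\times C$ matrix with rows $\bar a_i=a_i/(1+|a_i|)$.

For a matrix $m$, let $Q(m)=(I+mm^\top)^{-1}$. This is a symmetric contraction, it satisfies $\|Q(m)m\|\le1/2$, and it fixes all vectors orthogonal to the columns of $m$. Define

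$$Q_z=Q(\mathrm E_xz),\qquad Q_g=Q\big(\mathrm E_x\,\mathrm{diag}(\phi'(u))A\big),$$

$$\zeta(x)=Q_zz(x),\qquad G(x)=Q_g\,\mathrm{diag}(\phi'(u(x)))A .$$

All of these depend continuously on $\theta$.

For $U\in\mathbb R^{n\times d}$, let $\theta_U$ be obtained by adding $\Gamma Q_gUQ_z$ to $W^{L-1}$. The derivative $D_U$ of $U\mapsto\mathbf f(\theta_U)$ is

$$(D_UV)_t=M^{-1/2}A^\top\mathrm{diag}\big(\phi'(u(x_t)+\Gamma Q_gU\zeta(x_t))\big)\,Q_gV\zeta(x_t). \tag{A.1}$$

In particular, $(D_0V)_t=M^{-1/2}G(x_t)^\top V\zeta(x_t)$.

**Regular networks.** Call $\theta$ *regular* if, for the constants supplied by Lemma 7,

- (R1) $\|W^l\|\le K$ and $|b^l|\le K\sqrt M$ for all $l$;
- (R2) $\mathrm E_x\,|G(x)e|^2|\zeta(x)|^2\ge\kappa M^2$ for all unit vectors $e\in\mathbb R^C$.

Under (R1), the maps $u$, $\zeta$ and $Ge$ are $K$-Lipschitz and have norm at most $K\sqrt M$ on $\mathcal B$. The means of $\zeta$ and $Ge$ have norm at most $1/2$. Their projections on unit vectors therefore have subgaussian norm at most $K$, and

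$$\|\mathrm E_x\zeta\zeta^\top\|,\quad\|\mathrm E_xGe(Ge)^\top\|,\quad\|\mathrm E_xGe\,\zeta^\top\|\ \le K. \tag{A.2}$$

**Lemma 7.** *A random network multiplied by any fixed $\gamma\in[1/\sqrt2,1]$ is regular with probability at least $1-e^{-\kappa M}$.*

*Proof.* (R1) is the standard norm bound for Gaussian matrices and vectors.

Fix $x,x'\in\mathcal B$ with $|x-x'|^2\ge M_0$. Suppose their activations $h,h'$ in layer $l-1$ have norms at most $K\sqrt M$ and satisfy $|h-h'|\ge\kappa\sqrt M$. Given the lower layers, the pairs $(u_i^l(x),u_i^l(x'))$ are i.i.d. centered Gaussian, and

$$\mathrm{Var}\big(su_i^l(x)+s'u_i^l(x')\big)=\frac{\gamma^2\sigma_w^2}{M_{l-1}}\,|s(h-h')+(s+s')h'|^2+\gamma^2\sigma_b^2(s+s')^2 .$$

This lies between $\kappa(s^2+s'^2)$ and $K(s^2+s'^2)$. The joint density is therefore bounded below on each compact set.

Let $\psi$ be $\phi$ or $\phi'$. Since $\psi$ is continuous and not constant, $|\psi(u_i^l(x))-\psi(u_i^l(x'))|\ge\kappa$ with probability at least $\kappa$. By Hoeffding's inequality, at least $\kappa M$ units have this property, except with probability $e^{-\kappa M}$.

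Apply this inductively with $\psi=\phi$ up to layer $L-2$, and then with $\psi=\phi'$ in layer $L-1$. The vectors $\bar a_i$ are bounded, i.i.d., independent of the hidden layers, and satisfy $\mathrm E\bar a_i\bar a_i^\top\succeq\kappa I$. Hoeffding's inequality gives $\sum_i\bar a_i\bar a_i^\top\succeq\kappa MI$ over the selected units. Thus, except with probability $e^{-\kappa M}$,

$$|z(x)-z(x')|^2\ge\kappa M,\qquad\big|\mathrm{diag}\big(\phi'(u(x))-\phi'(u(x'))\big)Ae\big|^2\ge\kappa M$$

for all unit $e$.

Two independent inputs satisfy $|x-x'|^2\ge M_0$ with probability at least $3/4$. By Fubini's theorem and Markov's inequality, for all weights outside a set of probability $e^{-\kappa M}$, the displayed bounds hold for at least half of the pairs. The covariance matrices of $z$ and $\mathrm{diag}(\phi'(u))Ae$ then have trace at least $\kappa M$.

These covariance matrices have spectral norm at most $K$, so applying $Q_z$ or $Q_g$ lowers the traces by at most $K$. Hence $|\zeta|$ and $|Ge|$ have mean square at least $\kappa M$. Being $K$-Lipschitz, each exceeds $\kappa\sqrt M$ with probability at least $3/4$. This gives (R2). ∎

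**The dual norm.** For $r\in(\mathbb R^C)^T$, define

$$N(r)=\min\{|r'|_1+\sqrt M\,|r''|_2:\ r=r'+r''\}.$$

This is the dual of the norm $\max\{|\xi|_\infty,|\xi|_2/\sqrt M\}$. It satisfies $|r|_2\le N(r)$, and it does not increase when entries are set to zero. Duality for quotient norms gives

$$[y]=\max\Big\{M^{-1/2}\langle r,y\rangle:\ N(r)\le1,\ \sum_tr_t=0\Big\}. \tag{A.3}$$

If $N(r)\le1$ and $\tau\ge1/M$, then

$$\sum_{|r_t|>\tau}|r_t|\le6,\qquad\sum_{|r_t|\le\tau}|r_t|^2\le6\tau. \tag{A.4}$$

To see this, sum the inequality $\min\{|r_t|,|r_t|^2/\tau\}\le2|r_t'|+4|r_t''|^2/\tau$ over $t$ for an optimal decomposition.

### A.2 Inverting the linearized network

Define

$$X(r)=\frac1M\sum_t\Big(G(x_t)r_t\zeta(x_t)^\top-\mathrm E_x\,G(x)r_t\zeta(x)^\top\Big).$$

When $\sum_tr_t=0$, the expectations cancel, and

$$M^{-1/2}\langle r,D_0V\rangle=\mathrm{tr}\big(X(r)^\top V\big). \tag{A.5}$$

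**Lemma 8.** *There are constants $\kappa_0,c_0>0$ such that the following holds. Fix a regular $\theta$, and let $T\le c_0M^2$. With probability at least $1-e^{-\kappa M}$ over the inputs,*

$$\|X(r)\|_*\ge2\kappa_0N(r)\quad\text{for all }r.$$

*Proof.* **(i) Expectation.** We first show that, for each fixed $r$ and each fixed matrix $Y$,

$$\mathrm E\|X(r)+Y\|_*\ge\kappa N(r). \tag{A.6}$$

Discard the indices with $r_t=0$. Put $\Psi_t=M^{-1}G(x_t)(r_t/|r_t|)\zeta(x_t)^\top$, let $\Psi_t'$ be independent copies, and set

$$H_t=\begin{pmatrix}0&\Psi_t-\Psi_t'\\(\Psi_t-\Psi_t')^\top&0\end{pmatrix},\qquad S=\sum_t|r_t|H_t .$$

The triangle inequality gives $\mathrm E\|X(r)+Y\|_*\ge\frac14\mathrm E\|S\|_*$. The real symmetric matrices $H_t$ are independent, and each has the same law as its negative. They satisfy

$$\|H_t\|_F\le K,\qquad\|\mathrm EH_t^2\|\le K/M,\qquad\mathrm E\,\mathrm{tr}H_t^2\ge\kappa .$$

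The second bound follows from (A.2) and $|\zeta|,|Ge|\le K\sqrt M$. For the third, write $\mathrm E\,\mathrm{tr}H_t^2=4(\mathrm E\|\Psi_t\|_F^2-\|\mathrm E\Psi_t\|_F^2)$. The first term is at least $\kappa$ by (R2), and the second is at most $K/M$ by (A.2).

By duality, there are $\rho_t\in[0,1]$ with $\sum_t\rho_t^2\le M$ and $\sum_t\rho_t|r_t|=N(r)$. For a small constant $\tau$, form the ordered product

$$\Omega=\prod_t\exp(\mathrm i\tau\rho_tH_t).$$

It is unitary, so $\|S\|_*\ge\mathrm{Im}\,\mathrm{tr}(\Omega S)$.

The expectation of its $t$-th factor is the real contraction $R_t=\mathrm E\cos(\tau\rho_tH_t)$. Since $0\preceq I-\cos B\preceq B^2/2$ for symmetric $B$, we have $\|I-R_t\|\le K\tau^2\rho_t^2/M$. The ordered products $R_{<t}$ and $R_{>t}$ of the factors before and after $t$ are therefore within $K\tau^2$ of $I$. By independence,

$$\mathrm{Im}\,\mathrm E\,\mathrm{tr}(\Omega H_t)=\mathrm E\,\mathrm{tr}\big(R_{<t}\sin(\tau\rho_tH_t)R_{>t}H_t\big)\ge\tau\rho_t(\kappa-K\tau^2).$$

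Choose $\tau$ with $K\tau^2\le\kappa/2$, multiply by $|r_t|$, and sum. This proves (A.6).

**(ii) Concentration and an upper bound.** For unit $e$, the map $x\mapsto G(x)e\zeta(x)^\top$ is $K\sqrt M$-Lipschitz into the nuclear norm. Thus $\|X(r)+Y\|_*$ is a $K|r|_2/\sqrt M$-Lipschitz function of all the inputs, and

$$\Pr\Big(\big|\|X(r)+Y\|_*-\mathrm E\|X(r)+Y\|_*\big|>\eta\Big)\le2\exp\big(-\kappa\eta^2M/|r|_2^2\big). \tag{A.7}$$

The summands of $X(r)$ are independent and centered, so

$$\mathrm E\|X(r)\|_*\le\sqrt d\,(\mathrm E\|X(r)\|_F^2)^{1/2}\le K\sqrt M|r|_2 .$$

Apply (A.7) with $\eta=\sqrt M$ on a $1/2$-net of the Euclidean unit ball, of size at most $5^{CT}$. For small $c_0$, we obtain $\|X(r)\|_*\le K\sqrt M|r|_2$ for all $r$, except with probability $e^{-\kappa M^2}$. The bound $\|X(r)\|_*\le K|r|_1$ always holds. Hence

$$\|X(r)\|_*\le KN(r)\quad\text{for all }r. \tag{A.8}$$

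**(iii) Uniformity.** Let $N(r)=1$. Split $r=r^1+r^2+r^3$ according to whether $|r_t|$ lies in $(M^{-1/2},\infty)$, $(M^{-1},M^{-1/2}]$ or $[0,M^{-1}]$. For each $j$, consider the pair $p=\sum_{i<j}r^i$, $q=r^j$. Its members have disjoint supports and $N$-norm at most 1.

Fix a small constant $\eta$. For each possible pair of supports, take $\eta$-nets in the norm $N$ of the possible $p$ and of the possible $q$. By (A.4), we have the following bounds.

| $j$ | Size of the support of $p+q$ | $\lvert q\rvert_2^2$ | Logarithm of the number of net pairs | Exponent in (A.7) for $q$ |
|---|---|---|---|---|
| 1 | $6\sqrt M$ | $1$ | $O(\sqrt M\log M)$ | $\kappa\eta^2M$ |
| 2 | $6M$ | $6M^{-1/2}$ | $O(M\log M)$ | $\kappa\eta^2M^{3/2}$ |
| 3 | $T$ | $6M^{-1}$ | $KT\log(3/\eta)$ | $\kappa\eta^2M^2$ |

For a fixed net pair, $X(p)$ and $X(q)$ are independent. Condition on $Y=X(p)$, and apply (A.6) and (A.7) to $q$. If $c_0$ is small in terms of $\eta$, the last column dominates the preceding one in every row. A union bound and (A.8) then give, except with probability $e^{-\kappa\eta^2M}$,

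$$\|X(r^1+\dots+r^j)\|_*\ge\kappa N(r^j)-K\eta\qquad(j=1,2,3) \tag{A.9}$$

simultaneously for all $r$ with $N(r)=1$.

Put $m=\|X(r)\|_*$. The case $j=3$ gives $N(r^3)\le K(m+\eta)$. By (A.8), $\|X(r^1+r^2)\|_*\le K(m+\eta)$, and the case $j=2$ gives $N(r^2)\le K(m+\eta)$. Repeating the argument gives the same bound for $N(r^1)$. Thus $1\le K(m+\eta)$, with $K$ independent of $\eta$. Take $\eta=1/(2K)$. ∎

### A.3 Stability of the linearization

**Lemma 9.** *Fix a regular $\theta$ and $\delta\in(0,1]$, and let $T\le\kappa\delta^2M^2$. With probability at least $1-2e^{-\kappa\delta^2M^2}$,*

$$[(D_U-D_0)V]\le K\delta\|V\|\quad\text{for all }V\text{ and all }\|U\|\le\delta .$$

*Proof.* Let $\|U\|\le\delta$ and $\|V\|\le1$. Let $w_i$ and $v_i$ be the rows of $\Gamma Q_gU$ and $Q_gV$, so that $|w_i|\le\delta$ and $|v_i|\le1$. By (A.1), the $t$-th entry of $M^{-1/2}(D_U-D_0)V$ is $g_{U,V}(x_t)$, where

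$$g_{U,V}=\frac1M\sum_i\bar a_i\,\xi_{i,w_i,v_i},\qquad\xi_{i,w,v}=\big(\phi'(u_i+w\cdot\zeta)-\phi'(u_i)\big)(v\cdot\zeta).$$

Recall that $\phi'$ is bounded and Lipschitz, and that $\sum_i(w_i\cdot\zeta)^2\le K\delta^2M$ and $\sum_i(v_i\cdot\zeta)^2\le KM$. The Cauchy–Schwarz inequality shows that $|g_{U,V}|\le K\delta$ and that $g_{U,V}$ is $K/\sqrt M$-Lipschitz in $x$.

Define the seminorm

$$Z(r)=\sup_{U,V}\Big|\sum_t\big\langle r_t,\ g_{U,V}(x_t)-\mathrm E_xg_{U,V}\big\rangle\Big| .$$

It satisfies $Z(r)\le K\delta|r|_1$, and it is a $K|r|_2/\sqrt M$-Lipschitz function of the inputs. By (A.3), it suffices to prove $Z(r)\le K\delta N(r)$ for all $r$.

We bound $\mathrm EZ(r)$ by taking the supremum separately for each unit. For unit $i$, consider the process

$$Y_{w,v}=\sum_t\langle r_t,\bar a_i\rangle\big(\xi_{i,\delta w,v}(x_t)-\mathrm E_x\xi_{i,\delta w,v}\big),\qquad|w|,|v|\le1 .$$

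It vanishes at the origin, and

$$|\xi_{i,\delta w,v}-\xi_{i,\delta w',v'}|\le K\delta\big(|(w-w')\cdot\zeta|\,|v\cdot\zeta|+|w'\cdot\zeta|\,|(v-v')\cdot\zeta|\big).$$

The right side has subexponential norm at most $K\delta(|w-w'|+|v-v'|)$.

Chain along $2^{-j}$-nets of the index set, whose sizes are at most $e^{Kdj}$ for $j\ge1$. By Bernstein's inequality, the expected largest increment between successive nets is at most $K\delta2^{-j}(|r|_2\sqrt{dj}+|r|_\infty dj)$. Summing over $j$ and then over the units gives

$$\mathrm EZ(r)\le K\delta\big(\sqrt M|r|_2+M|r|_\infty\big).$$

Let $\mathcal K=\{r:|r|_2^2\le6/M,\ |r|_\infty\le1/M\}$. For each $r\in\mathcal K$, concentration gives $Z(r)\le K\delta$ except with probability $2e^{-\kappa\delta^2M^2}$. Take a $1/2$-net of $\mathcal K$ in the norm whose unit ball is $\mathcal K$. It has at most $5^{CT}$ points, and the supremum of a seminorm over $\mathcal K$ is at most twice its maximum over the net. A union bound gives $\sup_{\mathcal K}Z\le K\delta$ with the stated probability.

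By (A.4), every $r$ with $N(r)\le1$ is the sum of a point of $\mathcal K$ and a vector of $\ell^1$ norm at most 6. Hence $Z(r)\le K\delta$. ∎

### A.4 Theorem 1

**(i) The set $\mathcal S$.** Fix $\delta\le1$ so that $K\delta\le\kappa_0/16$ in Lemma 9, and let $\varepsilon\le\kappa_0\delta/8$. If some input lies outside $\mathcal B$, put $\mathcal G=\emptyset$. Otherwise, let $\mathcal G$ consist of all $\theta$ that satisfy (R1) and

- (G1) $\|X(r)\|_*\ge\kappa_0N(r)$ whenever $\sum_tr_t=0$;
- (G2) $[(D_U-D_0)V]\le\kappa_0\|V\|/8$ for all $V$ and all $\|U\|\le\delta$;
- (G3) $[\mathbf f(\theta)]\le\varepsilon$.

These conditions are closed jointly in $\theta$ and the inputs.

Fix a regular $\theta$, and let $c$ be small. Lemmas 8 and 9 give (G1) and (G2) with a factor of 2 to spare. The same is true of (G3). Indeed, $f_\theta$ is $K$-Lipschitz, so with $\beta=\mathrm E_xf_\theta$, concentration gives

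$$|\mathbf f(\theta)-\beta|_\infty\le\varepsilon\sqrt M/2,\qquad|\mathbf f(\theta)-\beta|_2\le K\sqrt T+\varepsilon M/4\le\varepsilon M/2 .$$

The total failure probability is exponentially small in $M$.

Now let $\theta,\theta'$ be independent random networks. For each $s\in[0,1]$, the point $(1-s)\theta+s\theta'$ has the law treated in Lemma 7 and is independent of the inputs.

On the convex set defined by (R1), the quantities in (G1)–(G3) are $M^K$-Lipschitz in $\theta$, uniformly over $N(r)\le1$ and $\|U\|,\|V\|\le1$. This holds because the depth is fixed, the maps $\phi$, $\phi'$, $Q(\cdot)$ and $a\mapsto1/(1+|a|)$ are Lipschitz, and all dimensions and norms are polynomial in $M$. A union bound over polynomially many equally spaced values of $s$, together with the spare factors of 2, shows that the segment lies in $\mathcal G$ except with probability $e^{-c'M}$, for some $c'>0$.

By Fubini's theorem, there is a deterministic $\theta_0$ such that the segment from $\theta_0$ to a random network lies in $\mathcal G$ except with probability $e^{-c'M}$. Let $\mathcal S$ be the path component of $\theta_0$ in $\mathcal G$, taken to be empty if $\theta_0\notin\mathcal G$. Item 1 follows after decreasing $c$.

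**(ii) A continuous approximate inverse.** By (G1), (A.3), (A.5) and the duality of the nuclear and spectral norms, every $\xi\in(\mathbb R^C)^T$ admits a matrix $V$ with

$$[D_0V-\xi]=0,\qquad\|V\|\le[\xi]/\kappa_0 .$$

Suppose that $\xi$ is a continuous function on $\mathcal S\times\mathcal Y$. We claim that there is a continuous function $V$ on this set with

$$[D_0V-\xi]\le[\xi]/4,\qquad\|V\|\le2[\xi]/\kappa_0. \tag{A.10}$$

At a point where $[\xi]>0$, the exact solution satisfies (A.10) strictly, so the same matrix works in a neighborhood. The constraints are convex in $V$. A partition of unity on the metric space $\{[\xi]>0\}$ therefore combines these local choices. Put $V=0$ where $[\xi]=0$. The second inequality in (A.10) gives continuity there.

**(iii) Iteration.** Start from $U_0=0$. Put $\xi_j=y-\mathbf f(\theta_{U_j})$, choose $V_j$ by (A.10), and set $U_{j+1}=U_j+V_j$. Then

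$$\xi_{j+1}=\xi_j-D_0V_j-\int_0^1(D_{U_j+sV_j}-D_0)V_j\,ds .$$

As long as the iterates have norm at most $\delta$, (G2) and (A.10) give $[\xi_{j+1}]\le[\xi_j]/2$. By induction they always do, because

$$\|U_{j+1}\|\le\sum_{i\le j}\frac{2[\xi_i]}{\kappa_0}\le\frac{4[\xi_0]}{\kappa_0}\le\frac{8\varepsilon}{\kappa_0}\le\delta .$$

Hence $U_j$ converges uniformly to a continuous function $U$ with $[y-\mathbf f(\theta_U)]=0$. The remaining residual is the same vector for every sample. Add it to $b^L$, and call the result $\Pi(\theta,y)$. Items 2 and 3 follow.

**(iv) The FIM.** Suppose that $r$ is orthogonal to the range of the Jacobian of $\mathbf f$ at $\Pi(\theta,y)$. Varying $b^L$ gives $\sum_tr_t=0$. By (G1) and (G2),

$$0=\sup_{\|V\|\le1}M^{-1/2}\langle r,D_UV\rangle\ge\tfrac78\kappa_0N(r).$$

Thus $r=0$, and the rank is $CT$.

All weight matrices at $\Pi(\theta,y)$ have spectral norm at most $K$. The hidden activations have norm at most $K\sqrt M$, and the backpropagated vectors $\partial f_{\theta,k}/\partial u^l$ have norm at most $K$. Therefore $|\nabla_\theta f_{\theta,k}(x_t)|^2\le KM$ and $\mathrm{tr}F\le KM$. ∎

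### A.5 Theorem 2 and Corollary 3

Join $\theta$ to $\theta'$ by a path $\gamma$ in $\mathcal S$. Put $y(s)=(1-s)\mathbf f(\theta)+s\mathbf f(\theta')$, which lies in the convex set $\mathcal Y$. The continuous path $\Pi(\gamma(s),y(s))$ joins $\theta$ to $\theta'$ and has outputs $y(s)$.

We can make this path piecewise $C^1$ without changing its outputs. Since $\mathbf f$ is a submersion along it, the path is covered by finitely many $C^1$ coordinate boxes with coordinates $(\mathbf f,\omega)$. Subdivide it so that each piece lies in one box, and replace $\omega(s)$ on each piece by its linear interpolation. The new path is as close to the original as we wish, and its Fisher length is $d_{out}(\theta,\theta')$. With (1), this proves Theorem 2.

For the corollary, put $\Delta=f_\theta-f_{\theta'}$. On the event (R1), this function is $K$-Lipschitz, so its conditional moments over a Gaussian input satisfy $\mathrm{Var}_x|\Delta|^2\le K(1+|\mathrm E_x\Delta|^2)$. The variable $\mathrm E_x\Delta$ is tight, because $\mathrm E|\Delta(x)|^2\le K$. Hence

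$$d_{out}^2=\mathrm E_x|\Delta|^2+O_p(T^{-1/2})$$

uniformly in $M$. It therefore suffices to let $M\to\infty$ first and $T\to\infty$ afterwards.

For fixed $T$, the outputs are Gaussian given the hidden layers, and their covariances converge by the law of large numbers in each layer. Thus the variables $\Delta(x_t)$ converge jointly to

$$(2q_{st}^L)^{1/2}g_0+\big(2(q^L-q^L_{st})\big)^{1/2}g_t,$$

where $g_0,g_1,\dots$ are independent standard Gaussian vectors in $\mathbb R^C$. Averaging the squared norms and letting $T\to\infty$ gives the stated limit. ∎

### A.6 Theorem 4

The set $\Pi(\mathcal S,y)$ is a continuous image of a path-connected set, and it lies in $\mathcal Z(y)$. Its paths can be made piecewise $C^1$ as in A.5. The manifold statement follows from the rank condition and the implicit function theorem. This proves item 1.

Let $y=\mathbf f(\theta^*)$, and let $\mathcal S_0\subset\mathcal S$ be the closed set of points whose segment to $\theta_0$ lies in $\mathcal G$. It depends only on the inputs, so

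$$\mathrm E\,\mu_y(\mathcal S_0^c)=\Pr(\theta^*\notin\mathcal S_0)\le e^{-cM}.$$

By Markov's inequality, with probability at least $1-2e^{-cM/2}$ we have both $\theta^*\in\mathcal S_0$ and $\mu_y(\mathcal S_0)\ge1-e^{-cM/2}$. On this event $y\in\mathcal Y$, and $\Pi(\cdot,y)$ fixes every point of $\mathcal S_0\cap\mathcal Z(y)$. By item 1, all these points lie in the component of $\theta^*$.

Permutations of hidden units preserve both the ensemble and the outputs, so they almost surely preserve $\mu_y$. They also map path components of $\mathcal Z(y)$ to path components. A component of measure greater than $1/2$ must therefore be mapped to itself. ∎

### A.7 Theorem 5

We use the following form of Fefferman's theorem [14]. For each fully connected architecture, there is an open set of parameters of full measure on which two tanh networks computing the same function differ only by permutations and sign changes of units. Composing the linear outputs with the injective function tanh puts our networks in his form.

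Let $\rho$ be the maximum, over $\theta$, of the dimension spanned by the functions $\partial f_\theta/\partial\theta_p$. By analyticity, it is attained on an open dense set, and hence at some $\theta$ in Fefferman's set. Choose $\rho$ inputs for which the evaluation map has rank $\rho$ at $\theta$. Near $\theta$, its differential has constant rank and has the same kernel as the differential of $\theta\mapsto f_\theta$.

If $\rho<P$, the constant rank theorem gives a nonconstant curve through $\theta$ along which $f_\theta$ does not change. This contradicts Fefferman's theorem, so $\rho=P$.

For $T\ge P$, the function $\det F$ is therefore a nonzero analytic function of the parameters and inputs. Almost surely, $F$ is positive definite near $\theta^*$. Then $\theta^*$ is isolated in $\mathcal Z(y)$ and has positive Fisher–Rao distance from every other point.

Consequently, $\mu_y$-almost every point is isolated, and a component of positive measure is a single point. Its $\prod_lM_l!$ permuted copies are distinct and have the same measure. ∎

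### A.8 Theorem 6

Put $n=M_{L-1}$, $k=\lfloor M_{L-2}/2\rfloor-1$ and $m=\lceil T/k\rceil$, so that $n_0=4Cm$.

**(i) Vacating units.** Choose $n_0$ units of the last hidden layer uniformly at random. Set their outgoing weights to zero, and multiply the other outgoing weights by $n/(n-n_0)$. Call the result $\hat\theta$. The variance formula for sampling without replacement gives

$$\mathrm E\,d_{out}(\theta,\hat\theta)^2\le\frac{n_0}{n-n_0}\cdot\frac n{n-1}\,\nu(\theta)^2\le\frac{4n_0}n\,\nu(\theta)^2 .$$

Fix a choice that meets this bound. The outputs are linear in $W^L$, so the segment from $\theta$ to $\hat\theta$ has Fisher length at most $2\sqrt{n_0/n}\,\nu(\theta)$. Construct $\hat\theta'$ in the same way. By the triangle inequalities for $d_{FR}$ and $d_{out}$, it suffices to prove

$$d_{FR}(\hat\theta,\hat\theta')=d_{out}(\hat\theta,\hat\theta'). \tag{A.11}$$

An active unit can be moved to a vacant position along a flat path: first copy its incoming weights and bias, then transfer its outgoing weights. We may thus assume that the first $n_0$ units are vacant in both networks.

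**(ii) Banks of full rank.** A *bank* consists of $k+1$ units of layer $L-2$, with activations $z_0,\dots,z_k$, and $m$ affine functions $\ell_0,\dots,\ell_{m-1}$ of these activations. Call it *full* if the vectors

$$\big(\phi'(\ell_g(z(x_t)))\,z_i(x_t)\big)_{t\le T},\qquad0\le g<m,\quad0\le i\le k,$$

span $\mathbb R^T$. We claim that a full bank exists whenever the vectors $h^{L-3}(x_t)$ are distinct.

Choose a linear functional that takes distinct values $p_t$ on these vectors. Choose $b$ at which $\phi$ and all its derivatives are nonzero, which is possible because $\phi$ is analytic and not a polynomial. Take $z_i=\phi(b+i\tau p)$. As $\tau\to0$, rescaled finite differences in $i$ give linear combinations of the $z_i$ that converge to the entrywise powers $1,p,\dots,p^k$.

Let $q$ be the combination that approximates $p^k$, and take $\ell_g=b+g\tau'q$. In the same way, combinations of the $\phi'(\ell_g)$ approximate $1,q,\dots,q^{m-1}$ as $\tau'\to0$. The span thus contains arbitrarily good approximations of $p^j$ for all $j<km$. Since $km\ge T$, these powers span $\mathbb R^T$ by the Vandermonde determinant. The claim follows, and by analyticity the full banks form an open dense set.

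**(iii) Connectedness.** Use two banks with disjoint units. Call a choice of the layers $1,\dots,L-2$ and of the $2m$ affine functions *good* if

- in each layer $l\le L-3$, the first or the second unit takes distinct values on all samples;
- at least one of the two banks is full.

The good set is open. Suppose the earlier layers satisfy their conditions. The condition on the next layer, or on the banks, then defines a set of the form $(O_1\times\mathbb R^{a_2})\cup(\mathbb R^{a_1}\times O_2)$, times a space of unconstrained coordinates. Here $O_1$ and $O_2$ are open and dense by analyticity. Such a set is dense and connected.

An open set with nonempty connected fibers over a connected base is connected. By induction on the layers, the good set is dense and path connected.

**(iv) Following the straight line.** Both sides of (A.11) are continuous, and the incoming parameters of vacant units can be changed at no cost. We may therefore assume that both endpoints are good. Join them by a smooth path of good choices, interpolate the remaining parameters linearly, and keep the first $n_0$ units vacant. Let $\xi(s)$ be the straight line between the endpoint outputs minus the output of this path. Then $\xi(0)=\xi(1)=0$.

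Assign two vacant units to each of the $2m$ functions $\ell_g$ and each output coordinate $j$. Give them preactivations $\ell_g(z)+v_{gj}\cdot z/\Lambda$ and $\ell_g(z)$, where $z=h^{L-2}$. Give them outgoing weights $\Lambda$ and $-\Lambda$ to coordinate $j$.

As $\Lambda\to\infty$, their total contribution converges to the linear map

$$B_sv=\Big(\sum_g\phi'(\ell_g(z(x_t)))\ v_{gj}\cdot z(x_t)\Big)_{t,j}.$$

The convergence is in $C^1$ on bounded sets of $v$, uniformly in $s$. The map $B_s$ is surjective because one bank is full.

Substitute $v=B_s^\top(B_sB_s^\top)^{-1}w$. For large $\Lambda$, the contribution is $C^1$-close to the identity as a function of $w$. By the contraction principle, it equals $\xi(s)$ for a unique $w(s)$ within distance 1 of $\xi(s)$. This solution is smooth in $s$ and vanishes at both endpoints.

When $v=0$, the paired units cancel. Their outgoing weights can therefore be raised from zero at the start, and lowered to zero at the end, along flat paths. The resulting path has outputs on the straight line, which proves (A.11). ∎
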